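# The Locality Gap of k-Submodular Maximization with a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swap algorithm for $k$-submodular maximization has to repair the labels of its solution as the support changes. We ask whether local improvements suffice for this purpose. Consider a nonnegative $k$-submodular function with $k\ge2$, a matroid of rank at most $n$, and a solution that no exchange of at most $r\le n$ labeled elements improves. For monotone functions, we prove that the worst ratio between the optimum and such a solution is exactly $1+\frac1r+\frac1{r+1}+\dots+\frac1{n-1}$. For non-monotone functions, it is unbounded when $r=1<n$. When $r\ge2$, it equals $\frac{2n-r-1}{r-1}$ for $k=2$, and is within a factor of two of this value for $k\ge3$. Finally, for monotone functions under a knapsack and a matroid constraint, we show that the greedy swap algorithm with $r$-local relabeling has worst-case ratio $(1+o(1))/\ln(n/r)$ as $n/r\to\infty$.

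**Keywords:** $k$-submodularity · Local search · Locality gap · Matroid constraint · Knapsack constraint

## 1 Introduction

Let $G$ be a finite set, and let $(k+1)^G$ consist of the tuples $\boldsymbol x=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $G$. The elements of $X_i$ are said to have label $i$. Following [7], we call $f:(k+1)^G\to\mathbb R$ *$k$-submodular* if all $\boldsymbol x,\boldsymbol y$ satisfy

$$f(\boldsymbol x)+f(\boldsymbol y)\ge f(\boldsymbol x\sqcup\boldsymbol y)+f(\boldsymbol x\sqcap\boldsymbol y).$$

Here the $i$th component of $\boldsymbol x\sqcap\boldsymbol y$ is $X_i\cap Y_i$, and that of $\boldsymbol x\sqcup\boldsymbol y$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$. The case $k=1$ is ordinary submodularity.

Local search for submodular functions goes back to Nemhauser, Wolsey and Fisher [6, 9]. For a monotone function and a matroid, every solution that admits no improving swap has at least half the optimal value [6]. In other words, the *locality gap* is at most $2$. Sarpatwar et al. [11] performed swaps in order of density and obtained the ratio $\frac12(1-e^{-2})$ in the presence of an additional knapsack constraint.

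For unconstrained monotone $k$-submodular maximization, greedy labeling has ratio $1/2$ [15]. Randomization gives $k/(2k-1)$ [8], which is optimal in the value oracle model [4]. Under a matroid constraint, Sakaue [10] obtained $1/2$ for monotone functions. Continuous methods [1, 14, 17] have reached $0.48$ for non-monotone functions. Under a fixed number of knapsacks, $1/2-\varepsilon$ is attainable even without monotonicity [5]. For the intersection of a knapsack and a matroid, Yu et al. [16] adapted the algorithm of [11] and stated the ratios $\frac13(1-e^{-3})$ and $\frac16(1-e^{-2})$ for the monotone and non-monotone cases. Their algorithms contain a step that is not local: after every swap, all labels outside a small initial solution are discarded and recomputed greedily.

Could this step be replaced by local improvements of the labels? If $f$ extends to a monotone submodular function on $G\times[k]$, then the bound $2$ of [6] applies directly. Singh et al. [12] studied submodular extensions for $k=2$ and observed that suitable ones need not exist. For general $k$-submodular functions, we know of no earlier determination of the locality gap. It turns out not to be a constant.

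Let $k\ge2$, let $f$ be nonnegative, and let the matroid have rank at most $n$. A local move may exchange up to $r$ labeled elements, where $1\le r\le n$. Put

$$\Gamma(n,r)=1+\sum_{j=r}^{n-1}\frac1j,\qquad\text{so that}\qquad 1+\ln\frac nr\le\Gamma(n,r)\le2+\ln\frac nr .$$

Our results are the following.

- For non-monotone functions, the locality gap is infinite when $r=1<n$. For $r\ge2$ it lies between $\frac{n-1}{r-1}$ and $\frac{2n-r-1}{r-1}$, and it equals the latter when $k=2$.
- For monotone functions, the locality gap is exactly $\Gamma(n,r)$. The lower bound needs no constraint at all. In particular, local optimality matches the factor $2$ of greedy labeling only if a move may change at least $n/e$ labels at once.
- For monotone functions under a knapsack and a matroid constraint, replacing the greedy relabeling of [16] by $r$-local relabeling gives the worst-case ratio $(1+o(1))/\ln(n/r)$ as $n/r\to\infty$. Thus the algorithm actually reaches poor local optima, even after enumerating all initial solutions of any fixed size.

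Section 2 contains the definitions, a family of test functions and the algorithm. Sections 3 and 4 treat the non-monotone and monotone locality gaps. Section 5 analyzes the algorithm.

## 2 Preliminaries

### 2.1 k-Submodular Function

Throughout, $k\ge2$ and $f\ge0$. We write $U(\boldsymbol x)=\bigcup_iX_i$ for the support of $\boldsymbol x$, and $\boldsymbol x(v)$ for the label of $v$. The solution consisting of $v$ with label $i$ is $(v,i)$. The restriction of $\boldsymbol x$ to a set $K$ is $\boldsymbol x|_K$. Removing $v$, if present, gives $\boldsymbol x-v$, and we set $\boldsymbol x-\emptyset=\boldsymbol x$. We write $\boldsymbol x\preceq\boldsymbol y$ if $X_i\subseteq Y_i$ for all $i$, and put $\boldsymbol x\setminus\boldsymbol y=(X_1\setminus Y_1,\dots,X_k\setminus Y_k)$.

For $v\notin U(\boldsymbol x)$, let $f_{\boldsymbol x}((v,i))=f(\boldsymbol x\sqcup(v,i))-f(\boldsymbol x)$. The function is *monotone* if all these marginal gains are nonnegative. Ward and Živný [15] proved that $k$-submodularity is equivalent to the conjunction of two properties:

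- *orthant submodularity:* $f_{\boldsymbol x}((v,i))\ge f_{\boldsymbol y}((v,i))$ for $\boldsymbol x\preceq\boldsymbol y$ and $v\notin U(\boldsymbol y)$;
- *pairwise monotonicity:* $f_{\boldsymbol x}((v,i))+f_{\boldsymbol x}((v,j))\ge0$ for $i\ne j$.

We need the following standard consequences.

**Lemma 1.** *(a) If $\boldsymbol x\preceq\boldsymbol y$ and $D=U(\boldsymbol y)\setminus U(\boldsymbol x)$, then*

$$\sum_{v\in D}[f(\boldsymbol y)-f(\boldsymbol y-v)]\le f(\boldsymbol y)-f(\boldsymbol x)\le\sum_{v\in D}f_{\boldsymbol x}((v,\boldsymbol y(v))).$$

*(b) If $|U(\boldsymbol x)|=n\ge1$ and $K$ is a uniformly random $t$-subset of $U(\boldsymbol x)$, then $\mathbb E f(\boldsymbol x|_K)\ge\frac tn f(\boldsymbol x)$.*

*Proof.* For (a), add the elements of $D$ one at a time and bound each gain by orthant submodularity. For (b), add the elements of $\boldsymbol x$ in random order. The expected gains are nonincreasing, so $\mathbb Ef(\boldsymbol x|_K)$ is concave in $t$. It is nonnegative at $t=0$ and equals $f(\boldsymbol x)$ at $t=n$. ∎

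### 2.2 Constraints and Local Optima

Let $(G,\mathcal L)$ be a matroid, let $w_v>0$ be weights, and let $B$ be a budget. With $w_{\boldsymbol x}=\sum_{v\in U(\boldsymbol x)}w_v$, the problem of [16] is

$$\max\{f(\boldsymbol x): U(\boldsymbol x)\in\mathcal L,\ w_{\boldsymbol x}\le B\}.\tag{1}$$

We call (1) without the budget the *matroid problem*. In either problem, $OPT$ denotes the optimal value.

A *swap* $(a,b)$ replaces $\boldsymbol x$ by a solution $(\boldsymbol x-a)\sqcup(b,i)$ with independent support, where $a\in U(\boldsymbol x)\cup\{\emptyset\}$, $b\notin U(\boldsymbol x)$ and $i\in[k]$. Its *gain* is the change in $f$, and its *density* is the gain divided by $w_b$. It is *improving* if its gain is positive.

**Definition 1.** *Let $d(\boldsymbol x,\boldsymbol y)=\max\{|U(\boldsymbol x\setminus\boldsymbol y)|,|U(\boldsymbol y\setminus\boldsymbol x)|\}$. A feasible solution $\boldsymbol x$ of the matroid problem is an* $r$-local optimum *if $f(\boldsymbol y)\le f(\boldsymbol x)$ for every feasible $\boldsymbol y$ with $d(\boldsymbol x,\boldsymbol y)\le r$. The* $r$-locality gap *of a class of instances is the least $\gamma$ such that $OPT\le\gamma f(\boldsymbol x)$ for all their $r$-local optima. It is infinite if there is no such $\gamma$.*

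For $r=1$, the moves are swaps (including additions), deletions and changes of one label. We use two exchange properties of matroids.

**Lemma 2** [2]**.** *For any bases $Z$ and $X$, there is a bijection $\pi:Z\setminus X\to X\setminus Z$ such that $(Z\setminus\{b\})\cup\{\pi(b)\}$ is a base for every $b\in Z\setminus X$.*

**Lemma 3** [11]**.** *For any $X,O\in\mathcal L$, there is a map $\sigma:O\setminus X\to(X\setminus O)\cup\{\emptyset\}$ such that $(X\setminus\{\sigma(b)\})\cup\{b\}\in\mathcal L$ for every $b$, and each element of $X\setminus O$ has at most one preimage.*

Apply Lemma 3 to the supports of solutions $\boldsymbol x$ and $\boldsymbol o$. Let $\delta_b$ be the gain of the swap $(\sigma(b),b)$ in which $b$ receives the label $\boldsymbol o(b)$. Orthant submodularity gives

$$f_{\boldsymbol x}((b,\boldsymbol o(b)))\le\delta_b+f(\boldsymbol x)-f(\boldsymbol x-\sigma(b)).\tag{2}$$

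All our lower bounds come from one family of functions. Let $|G|=n$ and $h:\{0,\dots,n\}\to\mathbb R$. If $\boldsymbol x$ has $\alpha$ elements with label $1$ and $\beta$ elements with other labels, define

$$\varphi_h(\boldsymbol x)=\alpha+\beta\,h(m),\qquad m=n-\alpha .$$

Always $\beta\le m$. If an element is unlabeled, then $\beta\le m-1$, and its marginal gains are

$$\Delta_1=1-\beta\,[h(m)-h(m-1)],\qquad \Delta_i=h(m)\quad(i\ge2).\tag{3}$$

**Lemma 4.** *Suppose that $h$ is nondecreasing and concave, and that $h(r)=1$. Then $\varphi_h$ is orthant submodular. For the free matroid $\mathcal L=2^G$, giving every element label $1$ is an $r$-local optimum of value $n$, while giving every element label $2$ has value $n\,h(n)$.*

*Proof.* As $\boldsymbol x$ grows, $\beta$ does not decrease and $m$ does not increase. Hence $h(m)$ does not increase, and the nonnegative difference $h(m)-h(m-1)$ does not decrease. Both gains in (3) are therefore nonincreasing.

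A solution within distance $r$ of the all-$1$ labeling has $m\le r$. Thus $h(m)\le1$, and its value is at most $\alpha+\beta\le n$. The two stated values follow from the definition. ∎

### 2.3 Algorithm

Call $\boldsymbol x$ *greedily labeled* if it arises by scanning $U(\boldsymbol x)$ in some order and giving each element a label of largest marginal gain. The algorithms of [16] maintain this property outside an enumerated initial solution, which we call the *seed*.

The next lemma shows what the property provides, and serves as our point of comparison. It uses the hybrid argument of [8, 10, 15]. The corresponding factors in Case 1 of the analyses in [16] are $3$ and $6$.

**Lemma 5.** *In the matroid problem, let $\boldsymbol x$ be a feasible, greedily labeled solution with no improving swap. Then $OPT\le2f(\boldsymbol x)$ if $f$ is monotone, and $OPT\le3f(\boldsymbol x)$ in general.*

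*Proof.* Put $c=1$ in the monotone case and $c=2$ otherwise. Let $v_1,\dots,v_t$ be the scanning order, with greedy gains $\gamma_1,\dots,\gamma_t$. These gains are nonnegative by pairwise monotonicity, and their sum is at most $f(\boldsymbol x)$.

Starting from an optimal solution $\boldsymbol o_0=\boldsymbol o$, define $\boldsymbol o_j=(\boldsymbol o_{j-1}-v_j)\sqcup(v_j,\boldsymbol x(v_j))$. Every marginal gain of $v_j$ at $\boldsymbol o_{j-1}-v_j$ is at most $\gamma_j$, and hence at least $-(c-1)\gamma_j$. Therefore $f(\boldsymbol o_{j-1})-f(\boldsymbol o_j)$ is at most $c\gamma_j$ if $v_j\in U(\boldsymbol o)$, and at most $(c-1)\gamma_j$ otherwise.

Moreover, $\boldsymbol x\preceq\boldsymbol o_t$, every $\delta_b$ is nonpositive, and $f(\boldsymbol x)-f(\boldsymbol x-v_j)\le\gamma_j$. Lemma 1(a) and (2) give $f(\boldsymbol o_t)-f(\boldsymbol x)\le\sum_{j:v_j\notin U(\boldsymbol o)}\gamma_j$. Adding these inequalities yields $f(\boldsymbol o)\le(1+c)f(\boldsymbol x)$. ∎

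However, greedy relabeling can undo the gain of a swap, and a solution as in Lemma 5 need not exist.

**Example 1.** Let $k=2$ and $G=\{u,u',v,v'\}$. An independent set contains at most one of the twins $u,u'$ and at most one of the twins $v,v'$. Take points $p_1,p_2$ of value $2$ and $p_3,p_4$ of value $1$, and let $f$ be the total value covered. With label $1$, every element covers $\{p_1,p_2\}$. With label $2$, the elements $u,u'$ cover $\{p_1,p_3\}$, and $v,v'$ cover $\{p_2,p_4\}$.

A greedily labeled solution with fewer than two elements is improved by an addition. One with two elements has labels $1,2$ and value $5$. Swapping its first element for the twin with label $2$ gives value $6$.

Now add one unconstrained element of additive value $10$ for each element of the seed, and take unit weights and a budget that never binds. The added elements form the seed, and every later solution has an improving swap. Hence the algorithms of [16], as printed, do not halt on this instance, whatever scanning order is used.

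It is therefore natural to relabel only when doing so increases $f$. Algorithm 1 keeps the swap rule of [11, 16] and relabels in this way. Ties are broken arbitrarily. Every move increases $f$, so the algorithm halts.

**Algorithm 1.** Greedy swaps with $r$-local relabeling

**Require:** an instance of (1), a seed size $q\ge2$ and a radius $r\ge1$
**Ensure:** a feasible solution of (1)

1. **For** every feasible seed $\boldsymbol x^0$ with $|U(\boldsymbol x^0)|\le q$, set $\boldsymbol x\leftarrow\boldsymbol x^0$ and run Steps 2 and 3.
2. Among the improving swaps that respect the budget and remove no seed element, perform one of largest density. If there is none, record $\boldsymbol x$ and end this run.
3. **While** some $\boldsymbol y\succeq\boldsymbol x^0$ with $U(\boldsymbol y)=U(\boldsymbol x)$ and $d(\boldsymbol x,\boldsymbol y)\le r$ has $f(\boldsymbol y)>f(\boldsymbol x)$, replace $\boldsymbol x$ by such a $\boldsymbol y$ of largest value. Then go to Step 2.
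4. **Return** the best recorded solution.

## 3 Analysis for Non-monotone k-Submodular Maximization with a Matroid Constraint

Both upper bounds on the locality gap follow from one recurrence. We fix more and more of the local optimum, in random order, and follow the value of its best completion. A similar use of Lemma 2 appears in the analysis of residual random greedy [3].

Let the matroid have rank at most $n$, and let $\boldsymbol x$ be an $r$-local optimum. Add $n$ dummy elements that do not affect $f$. Declare a set independent if it has at most $n$ elements and its non-dummy part lies in $\mathcal L$. This gives a matroid of rank $n$ in which every independent set extends to a base by dummies. Extend $\boldsymbol x$ in this way, so that $X=U(\boldsymbol x)$ is a base.

For $K\subseteq X$, define

$$V(K)=\max\{f(\boldsymbol z):U(\boldsymbol z)\text{ is independent and }\boldsymbol x|_K\preceq\boldsymbol z\}.$$

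Let $E_m$ be the average of $V(K)-f(\boldsymbol x)$ over the subsets $K\subseteq X$ of size $n-m$. If $|K|=n-r$, every competitor $\boldsymbol z$ is within distance $r$ of $\boldsymbol x$, and this remains true after the dummies are deleted. Since $\boldsymbol x$ itself is a competitor,

$$E_r=0,\qquad E_n=OPT-f(\boldsymbol x).\tag{4}$$

**Lemma 6.** *For $1\le m\le n$, the inequality*

$$(m-c)E_m\le mE_{m-1}+\frac{cm}{n}f(\boldsymbol x)\tag{5}$$

*holds with $c=2$. If $f$ is monotone, it holds with $c=1$.*

*Proof.* Fix $K\subseteq X$ of size $n-m$. Choose $\boldsymbol z$ attaining $V(K)$ such that $Z=U(\boldsymbol z)$ is a base. Extending the map of Lemma 2 by the identity on $(Z\cap X)\setminus K$ gives a bijection $\pi:Z\setminus K\to X\setminus K$.

Let $b\in Z\setminus K$ and $a=\pi(b)$. For every label $i$, the solution

$$\boldsymbol z^i=(\boldsymbol z-b)\sqcup(a,i)$$

is feasible and extends $\boldsymbol x|_K$. Hence $f(\boldsymbol z^i)\le f(\boldsymbol z)$. For $i=\boldsymbol x(a)$ it also extends $\boldsymbol x|_{K\cup\{a\}}$, so $V(K\cup\{a\})\ge f(\boldsymbol z^{\boldsymbol x(a)})$.

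If $f$ is monotone, then $f(\boldsymbol z^{\boldsymbol x(a)})\ge f(\boldsymbol z-b)$. In general, choose a label $j\ne\boldsymbol x(a)$. Pairwise monotonicity gives

$$f(\boldsymbol z^{\boldsymbol x(a)})\ge2f(\boldsymbol z-b)-f(\boldsymbol z^j)\ge2f(\boldsymbol z-b)-f(\boldsymbol z).$$

In both cases,

$$V(K)-V(K\cup\{a\})\le c\,[f(\boldsymbol z)-f(\boldsymbol z-b)].$$

Summing over $b$ and applying Lemma 1(a), we obtain

$$\sum_{a\in X\setminus K}[V(K)-V(K\cup\{a\})]\le c\,[V(K)-f(\boldsymbol x|_K)].$$

Now average over $K$. The left side becomes $m(E_m-E_{m-1})$. By Lemma 1(b), the right side becomes at most $c\,(E_m+\frac mnf(\boldsymbol x))$. This proves (5). ∎

**Theorem 1.** *Let $k\ge2$, $n\ge2$ and $1\le r\le n$. Let $\gamma$ be the $r$-locality gap of nonnegative $k$-submodular functions over matroids of rank at most $n$. If $r=1$, then $\gamma=\infty$. If $r\ge2$, then*

$$\frac{n-1}{r-1}\le\gamma\le\frac{2n-r-1}{r-1},$$

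*with equality on the right for $k=2$. All lower bounds hold for the free matroid.*

*Proof.* Let $r\ge2$. For $m>r$, divide (5) with $c=2$ by $m(m-1)(m-2)$:

$$\frac{E_m}{m(m-1)}\le\frac{E_{m-1}}{(m-1)(m-2)}+\frac{2f(\boldsymbol x)}{n}\Big(\frac1{m-2}-\frac1{m-1}\Big).$$

Summing over $m=r+1,\dots,n$ and using (4) gives

$$OPT-f(\boldsymbol x)\le2(n-1)\Big(\frac1{r-1}-\frac1{n-1}\Big)f(\boldsymbol x)=\frac{2(n-r)}{r-1}f(\boldsymbol x).$$

This is the upper bound.

For the lower bounds, we choose increasing affine functions $h$ with $h(r)=1$. By Lemma 4, we have $\gamma\ge h(n)$ once $\varphi_h$ is shown to be nonnegative and pairwise monotone. If $m=0$, then $\varphi_h=n$ and no element is unlabeled, so we may assume $m\ge1$.

**Case 1:** $r=1$. Take $h(m)=1+\lambda(m-1)$ with $\lambda>0$. Since $h(m)\ge0$, both $\varphi_h$ and the gains $\Delta_i$ with $i\ge2$ are nonnegative. By (3),

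$$\Delta_1+\Delta_i=2+\lambda(m-1-\beta)\ge0\qquad(i\ge2).$$

The value $h(n)$ is unbounded as $\lambda\to\infty$.

**Case 2:** $r\ge2$ and $k$ is arbitrary. Take $h(m)=\frac{m-1}{r-1}$. Again $h(m)\ge0$, and $\Delta_1+\Delta_i=1+\frac{m-1-\beta}{r-1}\ge0$ for $i\ge2$. Hence $\gamma\ge\frac{n-1}{r-1}$.

**Case 3:** $r\ge2$ and $k=2$. Take $h(m)=\frac{2m-r-1}{r-1}$. The only pair of labels satisfies

$$\Delta_1+\Delta_2=\frac{2(m-1-\beta)}{r-1}\ge0 .$$

Nonnegativity is clear when $h(m)\ge0$. Otherwise $2m\le r\le n$ and $h(m)\ge h(1)=-1$, so $\varphi_h\ge(n-m)-m\ge0$. Hence $\gamma\ge\frac{2n-r-1}{r-1}$. ∎

## 4 Analysis for Monotone k-Submodular Maximization with a Matroid Constraint

With $c=1$, the recurrence produces a harmonic sum. The matching example lets $h$ grow beyond $r$ as fast as monotonicity permits in (3).

**Theorem 2.** *Let $k\ge2$ and $1\le r\le n$. The $r$-locality gap of nonnegative monotone $k$-submodular functions over matroids of rank at most $n$ is exactly*

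$$\Gamma(n,r)=1+\sum_{j=r}^{n-1}\frac1j .$$

*It is attained by the free matroid on $n$ elements.*

*Proof.* For $m>r$, divide (5) with $c=1$ by $m(m-1)$:

$$\frac{E_m}{m}\le\frac{E_{m-1}}{m-1}+\frac{f(\boldsymbol x)}{n(m-1)}.$$

Summing over $m=r+1,\dots,n$ and using (4) gives $OPT\le\Gamma(n,r)f(\boldsymbol x)$.

For the lower bound, take

$$h(m)=\begin{cases}m/r,&0\le m\le r,\\ \Gamma(m,r),&r\le m\le n.\end{cases}\tag{6}$$

Then $h(r)=1$ and $h(m)-h(m-1)=1/\max\{r,m-1\}$, so $h$ is increasing and concave. Since $\beta\le m-1$ in (3), all marginal gains are nonnegative. By Lemma 4, $\varphi_h$ is a monotone $k$-submodular function with an $r$-local optimum of value $n$ and a solution of value $n\Gamma(n,r)$. ∎

For $r=1$, Theorems 1 and 2 can be compared directly with Lemma 5. Suppose that a solution has no improving swap. If its labels are greedy, it is within a factor $2$ of the optimum, or $3$ without monotonicity. If it is instead optimal against every single label change and deletion, the tight factors are $\Gamma(n,1)=\ln n+O(1)$ and $\infty$.

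## 5 Analysis for Monotone k-Submodular Maximization with a Knapsack and a Matroid Constraint

A large locality gap does not by itself make an algorithm poor, because the algorithm may avoid the bad local optima. We show that Algorithm 1 does not avoid them. We first prove its guarantee, by combining Theorem 2 with the density and enumeration arguments of [11, 13].

**Theorem 3.** *Let $f$ be nonnegative, monotone and $k$-submodular, let the matroid have rank at most $n$, and let $1\le r\le n$. With $\Lambda=\Gamma(n,r)+2$, Algorithm 1 returns a solution of (1) of value at least $\frac{1-e^{-\Lambda}}{\Lambda}\,OPT$.*

*Proof.* Put $\theta=(1-e^{-\Lambda})/\Lambda\le1/2$. Let $\boldsymbol o$ be optimal and $O=U(\boldsymbol o)$. If $|O|\le2$, then $\boldsymbol o$ is a seed and we are done.

Otherwise, choose two labeled elements of $\boldsymbol o$ in turn, each with largest marginal gain, and consider the run with this seed $\boldsymbol x^0$. Write $X^0=U(\boldsymbol x^0)$. By this choice and orthant submodularity,

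$$f_{\boldsymbol x^0}((b,\boldsymbol o(b)))\le\tfrac12f(\boldsymbol x^0)\qquad(b\in O\setminus X^0).\tag{7}$$

Put $B'=B-w_{\boldsymbol x^0}>0$, and $g(\boldsymbol z)=f(\boldsymbol z)-f(\boldsymbol x^0)$ for $\boldsymbol z\succeq\boldsymbol x^0$.

Let $\boldsymbol x$ be the solution at the start of Step 2, and let $X=U(\boldsymbol x)$. The function $\boldsymbol z\mapsto g(\boldsymbol z\sqcup\boldsymbol x^0)$ on the ground set $X\setminus X^0$ is nonnegative, monotone and $k$-submodular. By Step 3 and monotonicity, $\boldsymbol x\setminus\boldsymbol x^0$ is an $r$-local optimum of this function for the free matroid. Theorem 2 therefore gives $g(\boldsymbol o|_{O\cap X})\le\Gamma(n,r)\,g(\boldsymbol x)$.

For $\boldsymbol o'=\boldsymbol o|_{X^0\cup(O\setminus X)}$, monotonicity, Lemma 1(a) and (2) give

$$g(\boldsymbol o')\le g(\boldsymbol x\sqcup\boldsymbol o')\le g(\boldsymbol x)+\sum_{b\in O\setminus X}\delta_b+\sum_{a\in X\setminus X^0}[f(\boldsymbol x)-f(\boldsymbol x-a)]\le2g(\boldsymbol x)+\sum_{b\in O\setminus X}\delta_b .$$

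By $k$-submodularity, $g(\boldsymbol o)\le g(\boldsymbol o|_{O\cap X})+g(\boldsymbol o')$. Consequently,

$$R(\boldsymbol x):=g(\boldsymbol o)-\Lambda g(\boldsymbol x)\le\sum_{b\in O\setminus X}\delta_b.\tag{8}$$

**Case 1:** The run reaches a solution with $R(\boldsymbol x)\le0$. Then $f(\boldsymbol x)\ge f(\boldsymbol x^0)+g(\boldsymbol o)/\Lambda\ge\theta f(\boldsymbol o)$, and later moves only increase $f$.

**Case 2:** $R$ stays positive. At each execution of Step 2, choose a densest swap among those appearing in (8), and call it the *reference swap*. The weight of $O\setminus X$ is at most $B'$, so its density is at least $R(\boldsymbol x)/B'>0$. It removes no seed element.

When the run ends, the reference swap must violate the budget. Let $\boldsymbol x^*$ be the first solution at which this happens, and let $\boldsymbol y$ be the result of performing the reference swap at $\boldsymbol x^*$ anyway.

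Every earlier swap was at least as dense as the reference swap of its time. Thus each swap on the way from $\boldsymbol x^0$ to $\boldsymbol y$, with entering element $b$, reduces $R$ to at most

$$(1-\Lambda w_b/B')R\le e^{-\Lambda w_b/B'}R .$$

Relabeling does not increase $R$. The entering elements have total weight greater than $B'$, because $w_{\boldsymbol y}>B$. Hence $R(\boldsymbol y)\le e^{-\Lambda}g(\boldsymbol o)$, that is, $g(\boldsymbol y)\ge\theta g(\boldsymbol o)$.

By monotonicity, orthant submodularity and (7), the last swap gains at most $\frac12f(\boldsymbol x^0)$. Therefore

$$f(\boldsymbol x^*)\ge\tfrac12f(\boldsymbol x^0)+\theta g(\boldsymbol o)\ge\theta f(\boldsymbol o).\qquad∎$$

For the matching instance, we use many copies of the function from Theorem 2. An auxiliary element hides the value of the good labels while one copy is being filled. Once that copy is a local optimum, the auxiliary element is swapped for one that hides the next copy.

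**Theorem 4.** *Fix $k\ge2$ and $q\ge2$. Over instances of (1) with a nonnegative monotone $k$-submodular function and a matroid of rank at most $n$, the worst-case ratio of Algorithm 1 is*

$$\frac{1+o(1)}{\ln(n/r)}\qquad\text{as }n/r\to\infty .$$

*This holds for every tie-breaking rule, and already for partition matroids.*

*Proof.* Theorem 3 gives the lower bound on the ratio. For the upper bound, take integers $s>r$ and $L\ge1$, and a number $0<\eta\le1$. Let $\varphi$ be the function given by (6) on $s$ elements. Its maximum is $C=s\Gamma(s,r)>s$.

*The instance.* There are $L$ disjoint *chains*. Each chain consists of blocks $Q_1,\dots,Q_L$ of $s$ elements each, and *shields* $e_1,\dots,e_L$. A set is independent if it contains at most one shield of each chain. The rank is $L(Ls+1)$.

The objective $f$ is the sum, over all blocks of all chains, of

$$\eta\,|X_1\cap Q_j|+\begin{cases}C,&e_j\in U(\boldsymbol x),\\ \varphi(\boldsymbol x|_{Q_j}),&e_j\notin U(\boldsymbol x).\end{cases}$$

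The labels of shields are irrelevant, and we ignore them. The marginal gain of $e_j$ is $C-\varphi(\boldsymbol x|_{Q_j})$. Apart from the term in $\eta$, a block element has its gain under $\varphi$ when the shield is absent, and gain zero when it is present. All these gains are nonnegative and nonincreasing in $\boldsymbol x$. Hence $f$ is monotone and $k$-submodular. Giving all block elements label $2$ shows that $OPT\ge L^2C$.

Let $W$ be an integer larger than the ratio between the largest and the smallest positive difference of two values of $f$. Give $e_j$ weight $W^{2j-1}$, give the elements of $Q_j$ weight $W^{2j}$, and let $B$ be the total weight. Of two improving swaps whose entering elements have different weights, the one with the lighter entering element is then strictly denser.

*The run.* Fix a seed and a chain containing no seed element. For $1\le j\le L$ and $0\le t\le s$, say that the chain is in state $(j,t)$ if its selected elements are exactly

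- all elements of $Q_1,\dots,Q_{j-1}$ and $t$ elements of $Q_j$, each with label $1$, and
- the shield $e_j$.

We claim that the chain is always empty or in one of these states. Assume that this holds before a move.

First consider a relabeling. Changing between $1$ and $r$ labels of block elements of this chain strictly decreases its value. Indeed, $\varphi$ cannot increase on a completed block by Lemma 4, the shielded block still contributes $C$, and the term in $\eta$ decreases. Since Step 3 selects a best relabeling, it makes no such change.

Next consider a swap $(a,b)$. If $a$ and $b$ lie in different chains, then the addition $(\emptyset,b)$ is also feasible and has at least the same gain. It has strictly larger gain if $a$ lies in our chain, because deleting a selected element of our chain loses at least $\min\{\eta,C-s\}>0$. Therefore, whenever our chain changes, it changes according to a densest improving swap within that chain. We determine these swaps.

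- If the chain is empty, its lightest element $e_1$ enters. The new state is $(1,0)$.
- In state $(j,t)$, an earlier shield can enter only by replacing $e_j$. The gain is $(C-s)-(C-t)\le0$, so this swap is not improving.
- If $t<s$, adding an element of $Q_j$ with label $1$ gains $\eta$. Any swap that gives such an element another label gains at most $0$. A swap that gives it label $1$ and removes a block element also gains at most $0$, and one that removes $e_j$ gains $t+1-C+\eta<\eta$. All remaining candidates are heavier, so the new state is $(j,t+1)$.
- If $t=s$ and $j<L$, the lightest remaining candidate is $e_{j+1}$. It must replace $e_j$, and the gain is $s>0$. The new state is $(j+1,0)$.

In state $(L,s)$ there is no improving swap within the chain. This proves the claim.

*The ratio.* A chain without seed elements has value at most $C+(1+\eta)Ls$. At most $q$ chains meet the seed, and each of them has value at most $L(C+\eta s)\le2LC$. For every seed, the recorded solution therefore satisfies

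$$\frac{f(\boldsymbol x)}{OPT}\le\frac{L\,[C+(1+\eta)Ls]+2qLC}{L^2C}=\frac{1+\eta}{\Gamma(s,r)}+\frac{2q+1}{L}.\tag{9}$$

Put $\ell=\ln(n/r)$, $\eta=1/\ell$, $L=\lceil\ell^2\rceil$ and $s=\lfloor n/(2L^2)\rfloor$. For large $n/r$, we have $\eta\le1$ and $s>r$, and the rank is at most $2L^2s\le n$. Moreover, $\Gamma(s,r)\ge\ln(s/r)=\ell-O(\ln\ell)$. The right side of (9) is thus at most $(1+o(1))/\ell$. ∎

## 6 Discussion

For $k\ge2$, local optimality is much weaker than for ordinary monotone submodular functions. Over matroids of rank at most $n$, the $r$-locality gap is exactly $\Gamma(n,r)$ for monotone functions. For non-monotone functions it has order $n/r$ when $r\ge2$. In that case we have the exact value for $k=2$, while for $k\ge3$ our bounds differ by a factor of less than two.

The global relabeling step of [16] therefore cannot be replaced by relabeling of radius $o(n)$ without losing the constant ratio. It can, however, be made to terminate. The proof of Theorem 3 uses only that Step 3 never decreases $f$, and that its result approximates the best value of $g$ on the current support. For monotone $f$, keeping the better of the current labeling and a greedy relabeling has both properties, with factor $2$ [15]. This gives an algorithm that halts and has ratio $\frac14(1-e^{-4})$. We have not bounded the running time of either variant, and neither is proposed as an improvement on the approximation ratios surveyed in Section 1.

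## References

1. Aggarwal, V.: Geometry-dependent approximation for non-monotone $k$-submodular maximization. arXiv:2610.04049 (2026)
2. Brualdi, R.A.: Comments on bases in dependence structures. Bull. Aust. Math. Soc. **1**(2), 161–167 (1969)
3. Buchbinder, N., Feldman, M., Naor, J., Schwartz, R.: Submodular maximization with cardinality constraints. In: Proceedings of SODA, pp. 1433–1452 (2014)
4. Chen, S.: A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677 (2026)
5. Chen, S., Gao, S., Jiang, Z., Yang, W.: A combinatorial $(1/2-\varepsilon)$-approximation for $k$-submodular maximization under multiple knapsacks. arXiv:2610.24505 (2026)
6. Fisher, M.L., Nemhauser, G.L., Wolsey, L.A.: An analysis of approximations for maximizing submodular set functions-II. Math. Program. Stud. **8**, 73–87 (1978)
7. Huber, A., Kolmogorov, V.: Towards minimizing $k$-submodular functions. In: Proceedings of ISCO, pp. 451–462 (2012)
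8. Iwata, S., Tanigawa, S., Yoshida, Y.: Improved approximation algorithms for $k$-submodular function maximization. In: Proceedings of SODA, pp. 404–413 (2016)
9. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions-I. Math. Program. **14**(1), 265–294 (1978)
10. Sakaue, S.: On maximizing a monotone $k$-submodular function subject to a matroid constraint. Discret. Optim. **23**, 105–113 (2017)
11. Sarpatwar, K.K., Schieber, B., Shachnai, H.: Constrained submodular maximization via greedy local search. Oper. Res. Lett. **47**(1), 1–6 (2019)
12. Singh, A.P., Guillory, A., Bilmes, J.: On bisubmodular maximization. In: Proceedings of AISTATS, pp. 1055–1063 (2012)
13. Sviridenko, M.: A note on maximizing a submodular set function subject to a knapsack constraint. Oper. Res. Lett. **32**(1), 41–43 (2004)
14. Wang, Z., Wang, Y., Yang, W.: An analytic 0.48-approximation for non-monotone $k$-submodular maximization under a matroid constraint. arXiv:2610.20140 (2026)
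15. Ward, J., Živný, S.: Maximizing $k$-submodular functions and beyond. ACM Trans. Algorithms **12**(4), 47:1–47:26 (2016)
16. Yu, K., Li, M., Zhou, Y., Liu, Q.: Guarantees for maximization of $k$-submodular functions with a knapsack and a matroid constraint. In: AAIM 2022, LNCS 13513, pp. 156–167 (2022)
17. Zhou, H., Huang, L., Wang, B.: Improved approximation algorithms for $k$-submodular maximization via multilinear extension. In: Proceedings of ICLR (2025)
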